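# INTRINSIC COMPUTATIONAL COMPLEXITY AT FINITE PRECISION: A SHARP NO-FREE-LUNCH THEOREM FOR EVERY GROUP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Averaging one ReLU channel over a group gives a network whose exact evaluation takes about one channel per point of an orbit. This count is infinite for most continuous symmetries and takes no account of accuracy. This paper determines the cost when an error $\delta$ is tolerated. Let $N(a,r)$ be the number of balls of radius $r$ needed to cover the orbit of a unit vector $a\in\mathbb R^n$, and put $K_\delta(a)=\inf_r\{N(a,r)+r^3/\delta^2\}$. For every compact group of orthogonal matrices and Gaussian inputs, we prove that (1) the narrowest two-layer network within $\delta$ of the averaged channel has $K_\delta(a)$ channels, up to a factor $O(\min\{n,\log 4K_\delta(a)\}^{3/2})$ that cannot be improved; (2) a clustering version of this formula gives the cost of every group-averaging network with nonnegative output weights, up to logarithms; and (3) the narrowest nonzero network with relative invariance error $\delta$ has $\inf_aK_\delta(a)$ channels, up to a factor of the same form as in (1). The constants are absolute, and the lower bounds allow weights of any sign and size.

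## 1 INTRODUCTION

Equivariant networks build a symmetry of the data into their layers (Cohen & Welling, 2016), and they pay for it in width. Anonymous (n.d.) measures this payment for two-layer ReLU networks by the *intrinsic computational complexity*, the number of channels left after those with the same direction are merged. One channel averaged over a group has complexity equal to the size of its orbit. That work bounds the saving available to an unconstrained network by a factor of two. It ends with a qualitative no-free-lunch theorem, by which the cost grows with the scale of the group.

These statements concern exact computation. Under the rotations of a regular 1000-gon, an averaged channel has 1000 directions, yet it is almost a multiple of the Euclidean norm, which far fewer channels approximate well. We therefore ask: *what does intrinsic computational complexity become when nearly parallel channels may be merged, and which measure of group scale does the cost then follow?*

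We first answer this for one averaged channel. At precision $\delta$, its cost is
$$K_\delta(a)=\inf_{r>0}\Big\{N(a,r)+\frac{r^3}{\delta^2}\Big\}.$$
The first term pays for merging channels within distance $r$, and the second pays for sampling what the merging leaves behind. No two-layer network beats this procedure by more than a logarithmic factor, or by more than a constant factor in fixed dimension.

We then extend the formula to every group-averaging network with nonnegative output weights. Covering is replaced by clustering, with distances raised to the power $3/2$.

Finally, we prove a quantitative no-free-lunch theorem. Here no target is prescribed, so a network may use arbitrary cancellations between channels to become nearly invariant. We show that this gains almost nothing over picking the cheapest orbit and compressing it. In fixed dimension, the resulting cost is of order $\min\{q,\delta^{-1/2}\}$ for the rotations of a $q$-gon, and of order $\delta^{-4/5}$ for the rotations of a three-dimensional point cloud.

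## 2 RELATED WORK

**Cost of equivariance.** Agrawal & Ostrowski (2022) classify exactly invariant shallow ReLU networks. Chen et al. (2026) show that $|G|$ times more channels compensate for imposing layer-wise equivariance. Closest to our question, Tahmasebi & Weber (2026) prove that black-box averaging over a finite group can need $|G|$ queries for exact symmetry, while $O(\delta^{-2}\log|G|)$ queries shrink the asymmetric part by a factor $\delta$. Their bounds concern averaging schemes and are stated through the group order. Ours cover all two-layer networks and determine the cost for each group action.

**Approximation by two-layer networks.** Earlier results come in two kinds.

(1) Upper bounds. Maurey's sampling argument gives $O(\delta^{-2})$ channels (Barron, 1993), and Makovoz (1996) improves it by stratification. In fixed dimension, the exponent $3/2$ is known from zonoid approximation (Matoušek, 1996) and from smoothly parameterized dictionaries (Siegel & Xu, 2024). Chen et al. (2021) merge nearly parallel ReLU channels, and clustering followed by sampling is standard for coresets (Feldman & Langberg, 2011). Our upper bound combines these ideas. Its first-order correction takes two channels per cluster in every dimension.

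(2) Lower bounds. Bourgain et al. (1989) treat the Euclidean norm, and Brandolini et al. (2014) treat quadrature on a fixed manifold. The exponent we obtain for a single fixed smooth orbit is the one these works lead one to expect. Our bounds hold uniformly over groups, orbits and dimensions, and also when no target is given. We compare the trace and the Hilbert–Schmidt norm of a low-rank operator. This idea is closely related to Vybíral's (2020) variant of the Schur product theorem, which Hinrichs et al. (2021) apply to quadrature.

## 3 PRELIMINARIES

Let $n\ge2$, let $S$ be the unit sphere of $\mathbb R^n$, and let $G\subseteq O(n)$ be a compact group, possibly finite. Balls are closed and Euclidean. The letters $c,C$ denote positive absolute constants that may change between lines. Unless stated otherwise, $\asymp$ means equality up to such constants.

For Haar-random $g\in G$, let $\nu_a$ be the law of $ga$. Let $N(a,r)$ be the least number of balls of radius $r$, centered on $Ga$, that cover $Ga$. We have the implication
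$$\text{some ball of radius } r \text{ has } \nu_a\text{-mass}\ge 1/L\quad\Longrightarrow\quad N(a,4r)\le L. \tag{1}$$
Indeed, every ball of radius $2r$ centered on $Ga$ then has mass at least $1/L$. So a maximal subset of $Ga$ with pairwise distances above $4r$ has at most $L$ points.

For $f:\mathbb R^n\to\mathbb R^d$, put $\|f\|^2=\mathbb E|f(x)|^2$ with $x$ standard Gaussian. Given a continuous representation $\pi:G\to O(d)$, set $(g\cdot f)(x)=\pi_gf(g^{-1}x)$. Group averaging $\mathcal Qf=\mathbb E_g[g\cdot f]$ is the orthogonal projection onto the equivariant functions (Elesedy & Zaidi, 2021). By default, $d=1$ and $\pi$ is trivial.

Write $\sigma_a(x)=\max\{\langle a,x\rangle,0\}$. For a finite signed or $\mathbb R^d$-valued measure $\lambda$ on $S$, put $F_\lambda=\int\sigma_a\,d\lambda(a)$. The odd part of $F_\lambda$ is linear. Its even part is $F_{\lambda^+}$, where $\lambda^+$ is the average of $\lambda$ and its image under $a\mapsto-a$. The two parts are orthogonal. We call $\lambda$ *even* if $\lambda=\lambda^+$.

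With $t=\langle a,b\rangle$, the formula of Cho & Saul (2009) reads
$$\mathbb E[\sigma_a\sigma_b]=\frac t4+\frac{\sqrt{1-t^2}+t\arcsin t}{2\pi}=\sum_{j\ge0}\kappa_jt^j .$$
Its second derivative is $(2\pi)^{-1}(1-t^2)^{-1/2}$, so $\kappa_j\asymp(1+j)^{-5/2}$ for even $j$. Let $T_j(\lambda)=\int a^{\otimes j}\otimes d\lambda(a)$. The odd moments of an even measure vanish, and hence
$$\|F_\lambda\|^2\asymp\sum_{j\ge0}(1+j)^{-5/2}|T_j(\lambda)|^2\qquad\text{for even }\lambda. \tag{2}$$

## 4 MAIN RESULTS

We define the complexity at finite precision, compare it with the least possible width, and then state the no-free-lunch theorem.

### 4.1 PROBLEM SETTINGS AND MEASUREMENTS

**Two-layer networks (TNs).** A TN with $m$ channels is $F=\sum_{i=1}^m\beta_i\sigma_{a_i}$ with $a_i\in S$. Its output weights $\beta_i$ are unrestricted. Throughout, $0<\delta\le1/2$, and $W_\delta(f)$ is the least $m\ge1$ for which some such TN satisfies $\|F-f\|\le\delta$.

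**Two-layer group-averaging networks (TGNs).** A TGN is the average $\mathcal QF$ of a TN. It equals $F_\nu$ for $\nu=\sum_i\beta_i\nu_{a_i}$. When all $\beta_i\ge0$, we scale $\nu$ to be a probability measure.

**Definition 4.1** (Intrinsic computational complexity at precision $\delta$)**.** For a probability measure $\nu$ on $S$ and a direction $a\in S$, let
$$\mathcal C_\delta(\nu)=\inf_B\Big\{|B|+\frac1{\delta^2}\Big(\int\operatorname{dist}(b,B)^{3/2}d\nu(b)\Big)^2\Big\},\qquad K_\delta(a)=\inf_{r>0}\Big\{N(a,r)+\frac{r^3}{\delta^2}\Big\},$$
where $B$ runs over the nonempty finite subsets of $S$. Put $K_\delta(G)=\inf_{a\in S}K_\delta(a)$.

Taking $B$ to be the centers of a cover shows that $\mathcal C_\delta(\nu_a)\le K_\delta(a)$. For finitely supported $\nu$, the value $\mathcal C_\delta(\nu)$ tends to the number of channel directions as $\delta\to0$. This recovers the complexity of Anonymous (n.d.).

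The gap between our upper and lower bounds is expressed through
$$\Lambda(m)=\min\{n,\ln 4m\}.$$

### 4.2 THE COST OF A GROUP-AVERAGED CHANNEL

**Theorem 4.2.** *For every $G$ and every $a\in S$, the width $m=W_\delta(\mathcal Q\sigma_a)$ satisfies*
$$c\,\frac{K_\delta(a)}{\Lambda(m)^{3/2}}\le m\le3K_\delta(a).$$

In fixed dimension, this gives the exact order of the cost, uniformly over all groups and orbits. In growing dimension, the factor $\Lambda^{3/2}$ is necessary.

**Example 4.3.** *For $G=O(n)$ with $n$ large, there is $\delta\le 1/8$ such that $m=W_\delta(\mathcal Q\sigma_a)$ satisfies $\Lambda(m)\asymp n$ and $m\le CK_\delta(a)/n^{3/2}$.*

### 4.3 THE COST OF TGNS WITH NONNEGATIVE WEIGHTS

**Theorem 4.4.** *For every probability measure $\nu$ on $S$, the width $m=W_\delta(F_\nu)$ satisfies*
$$c\,\frac{\mathcal C_\delta(\nu)}{\Lambda(m)^{3/2}\ln^2(1/\delta)}\le m\le3\,\mathcal C_\delta(\nu).$$

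Since $\mathcal C_\delta(\nu)\le1+8\delta^{-2}$, the two sides differ by at most $C\ln^{7/2}(1/\delta)$ in any dimension.

The sign condition cannot simply be dropped. For even $n$, the network $\frac1n\sum_i(-1)^i\sigma_{e_i}$ is within $\delta=n^{-1/2}$ of zero. Yet the uniform measure on its channels has $\mathcal C_\delta\ge cn$, because fewer than $n/2$ centers leave half of the $e_i$ at distance at least $0.7$.

### 4.4 A SHARP EQUIVARIANCE NO-FREE-LUNCH THEOREM

Let $M_\delta(G)$ be the least number of channels of a nonzero scalar TN with $\|F-\mathcal QF\|\le\delta\|F\|$.

**Theorem 4.5** (No free lunch at finite precision)**.**

*(1) Let $F:\mathbb R^n\to\mathbb R^d$ be a TN with $m$ channels, let $\pi$ be any output representation, and suppose $\|F-\mathcal QF\|\le\delta$. For every $\eta\in(0,1]$, the function $F$ is within $\eta$ of the closed span of the linear maps and of the channels $\beta\sigma_a$ with*
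$$K_\delta(a)\le C\Lambda(m)^{3/2}m/\eta^2 .$$

*(2) For every $G$, the width $m=M_\delta(G)$ satisfies*
$$c\,\frac{K_\delta(G)}{\Lambda(m)^{3/2}}\le m\le48K_\delta(G).$$

Part (2) gives the price of any approximate invariance at all. Part (1) remains informative when some orbits are small, as they are for permutation groups: a narrow, nearly equivariant network is close to the span of the cheap orbits. The proof gives $M_{4\delta}(G)\le W_\delta(\mathcal Q\sigma_a)$, so Example 4.3 shows that $\Lambda^{3/2}$ is optimal in part (2) as well.

### 4.5 WHICH GROUP SCALE DOES THE COST FOLLOW?

**Corollary 4.6.**

*(1) Let $q\in\mathbb N\cup\{\infty\}$ be the size of the smallest orbit on $S$. Then*
$$c\min\{q,\delta^{-1/2}\}\le K_\delta(G)\le\min\{q,9\delta^{-2}\}.$$
*Up to constants, the planar rotation group of order $q$ attains the lower bound, and $O(n)$ attains the upper bound when $\delta^{-2}\le8^{n-1}$.*

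*(2) Let $k$ be the smallest dimension of an orbit on $S$. With constants depending only on $G\subseteq O(n)$,*
$$M_\delta(G)\asymp\delta^{-2k/(k+3)} .$$

For $SO(3)$ acting on point clouds, $k=2$, which gives $\delta^{-4/5}$.

The channel directions of a layer-wise equivariant network form a union of orbits (Anonymous, n.d., Lemma 5.2 and Theorem 4.3). For the planar rotation group, a nonzero network of this kind therefore has at least $q$ channels, while $O(\delta^{-1/2})$ unconstrained channels reach precision $\delta$. So the factor of two from exact computation has no group-independent analogue at finite precision.

## 5 PROOF SKETCH

This section states five lemmas and explains their roles. Complete proofs of the lemmas and theorems are in Appendix A. We abbreviate
$$\Phi(m,r)=m^{1/2}\Lambda(m)^{3/4}r^{-3/2}.$$

### 5.1 PROOF SKETCH OF THEOREMS 4.2 AND 4.4

**Stage 1. Merge and sample.** We move the active hyperplane of each channel to that of the nearest center and keep its linear form unchanged. The moved channels add up exactly, and the residuals are sampled.

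**Lemma 5.1.** *For every probability measure $\nu$ on $S$, we have $W_\delta(F_\nu)\le3\,\mathcal C_\delta(\nu)$.*

**Stage 2. Turn width into rank.** Let $\gamma_s$ be the density of $\mathcal N(0,s^2I_n)$, and let $\psi_a=\gamma_s(\cdot-a)^{1/2}$, a unit vector of $L^2(\mathbb R^n)$. To a scalar measure $\lambda$ we attach the operator
$$X_s(\lambda)=\int\psi_a\otimes\psi_a\,d\lambda(a).$$
Its trace is $\lambda(S)$. If $\lambda$ is supported on $p$ points, its rank is at most $p$.

**Lemma 5.2.** *Let $\lambda$ be an even scalar measure and $0<s\le1$. There is $s'\in[s/2,s]$ with $\|X_{s'}(\lambda)\|_{\rm HS}\le Cs^{-3/2}\|F_\lambda\|$. If $\lambda$ is supported on $p$ points, then*
$$\|\lambda*\gamma_s\|_{L^1}\le Cp^{1/2}s^{-3/2}\|F_\lambda\|. \tag{3}$$

An operator of low rank cannot capture the trace of a well-spread measure. This gives the next lemma, from which both lower bounds follow.

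**Lemma 5.3.** *Let $0\le\omega\le\nu$ be finite measures on $S$ and $0<r\le1$. Suppose every ball of radius $r$ has $\omega$-mass at most $\omega(S)/(16m)$. Then every TN $F$ with $m$ channels satisfies $\omega(S)\le C\Phi(m,r)\|F-F_\nu\|$.*

### 5.2 PROOF SKETCH OF THEOREM 4.5

**Step 1. Bound the total weight.** If every channel has a large orbit at resolution $r$, a random group element moves most channels away from all the original ones. The difficulty is that huge weights may cancel. We handle this by selecting a smoothing scale below which the $L^1$ norm grows at a controlled rate. Write $g\lambda$ for the image of $\lambda$ under $g$.

**Lemma 5.4.** *Let $0<r\le1$. Let $\lambda$ be an even scalar measure supported on at most $2m$ points $a$, each with $N(a,4r)>16m$. Then $|\lambda(S)|\le C\Phi(m,r)\max_{g\in G}\|F_\lambda-F_{g\lambda}\|$.*

**Step 2. Pass from total weight to norm.** We reweight each channel by its correlation with a test function. The next lemma shows that this preserves approximate symmetry. It is an instance of the standard fact that subconvolutive weights define an algebra.

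**Lemma 5.5.** *Let $u:\mathbb R^n\to\mathbb R^d$ be even and square-integrable, and put $\varphi(a)=\mathbb E[u(x)\sigma_a(x)]$. For every even $\mathbb R^d$-valued measure $\mu$, the scalar measure $\varphi\cdot\mu$ is even, and $\|F_{\varphi\cdot\mu}\|\le C\|u\|\,\|F_\mu\|$.*

The theorem follows by taking $u$ to be the component of $\mathcal QF$ orthogonal to the linear maps and the cheap channels.

## 6 CONCLUSION

At finite precision, the cost of symmetry in a two-layer ReLU network is governed by the covering numbers of orbits. Merging nearby channels and sampling the residuals is nearly optimal for every nonnegative group-averaging network. Applied to the cheapest orbit, it is also a nearly optimal way to obtain any approximate invariance. These results concern bias-free networks and Gaussian mean-square error. We have not determined the best power of $\ln(1/\delta)$ in Theorem 4.4.

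## REFERENCES

D. Agrawal and J. Ostrowski. A classification of G-invariant shallow neural networks. *NeurIPS*, 2022.

Anonymous. Intrinsic computational complexity of equivariant neural networks. Manuscript under double-blind review, n.d.

A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 1993.

J. Bourgain, J. Lindenstrauss, and V. Milman. Approximation of zonoids by zonotopes. *Acta Mathematica*, 1989.

L. Brandolini, C. Choirat, L. Colzani, G. Gigante, R. Seri, and G. Travaglini. Quadrature rules and distribution of points on manifolds. *Annali della Scuola Normale Superiore di Pisa*, 2014.

S. Chen, A. R. Klivans, and R. Meka. Efficiently learning any one hidden layer ReLU network from queries. arXiv:2111.04727, 2021.

Y. Chen, T. Qin, X. Tian, F. He, and D. Tao. Drawback of enforcing equivariance and its compensation via the lens of expressive power. *TMLR*, 2026. arXiv:2512.09673.

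Y. Cho and L. K. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.

T. Cohen and M. Welling. Group equivariant convolutional networks. *ICML*, 2016.

M. Dolbeault, D. Krieg, and M. Ullrich. A sharp upper bound for sampling numbers in $L_2$. *Applied and Computational Harmonic Analysis*, 2023.

B. Elesedy and S. Zaidi. Provably strict generalisation benefit for equivariant models. *ICML*, 2021.

D. Feldman and M. Langberg. A unified framework for approximating and clustering data. *STOC*, 2011.

A. Hinrichs, D. Krieg, E. Novak, and J. Vybíral. Lower bounds for the error of quadrature formulas for Hilbert spaces. *Journal of Complexity*, 2021.

Y. Makovoz. Random approximants and neural networks. *Journal of Approximation Theory*, 1996.

J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Mathematica*, 1996.

J. W. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and n-widths of shallow neural networks. *Foundations of Computational Mathematics*, 2024.

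B. Tahmasebi and M. Weber. Achieving approximate symmetry is exponentially easier than exact symmetry. *ICLR*, 2026. arXiv:2512.11855.

J. Vybíral. A variant of Schur's product theorem and its applications. *Advances in Mathematics*, 2020.

## A APPENDIX

Throughout, $\Lambda=\Lambda(m)$. Note that $\Lambda\ge1$.

### A.1 PROOF OF LEMMA 5.1

For $b\in S$ and $D\in\mathbb R^n$, put $h_{b,D}(x)=\langle D,x\rangle\mathbf 1\{\langle b,x\rangle>0\}$. This function is linear in $D$. By dominated convergence, it is the $L^2$ limit of the two-channel networks $(\sigma_{b+\tau D}-\sigma_b)/\tau$ as $\tau\downarrow0$.

For $a,b\in S$, the difference $\sigma_a-h_{b,a}$ vanishes unless $\langle a,x\rangle$ and $\langle b,x\rangle$ have different signs. This event has probability $\angle(a,b)/\pi\le|a-b|/2$. On it, $|\langle a,x\rangle|\le|\langle a-b,x\rangle|\le|a-b|\,|x'|$, where $x'$ is the projection of $x$ onto a plane through $0$, $a$ and $b$. The length $|x'|$ is independent of the event, and $\mathbb E|x'|^2=2$. Hence
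$$\|\sigma_a-h_{b,a}\|\le|a-b|^{3/2}.$$

Fix $B$, and let $b(a)$ be the nearest point of $B$ to $a$, with ties broken by a fixed order. Put
$$R_a=\sigma_a-h_{b(a),a},\qquad w(a)=|a-b(a)|^{3/2},\qquad V=\int w\,d\nu .$$
Then $F_\nu=\sum_{b\in B}h_{b,D_b}+\int R_a\,d\nu(a)$ for suitable vectors $D_b$.

If $V=0$, the integral vanishes. Otherwise, draw $t=\lfloor V^2/\delta^2\rfloor+1$ independent points $a_i$ from $w\,d\nu/V$. The estimator $\frac Vt\sum_iR_{a_i}/w(a_i)$ of the integral is unbiased and has mean squared error at most $V^2/t<\delta^2$. Fix an outcome with error below $\delta$.

The resulting approximation of $F_\nu$ consists of $t$ channels and one function $h_{b,D'_b}$ for each $b\in B$. Replace each of the latter by two channels, keeping the error below $\delta$. The width is at most $2|B|+V^2/\delta^2+1\le3(|B|+V^2/\delta^2)$. ∎

### A.2 PROOF OF LEMMA 5.2

A Gaussian integral gives $\langle\psi_a,\psi_b\rangle=e^{-|a-b|^2/(8s^2)}$. With $\theta=1/(2s^2)$, we obtain
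$$\|X_s(\lambda)\|_{\rm HS}^2=\iint e^{-\theta(1-\langle a,b\rangle)}d\lambda(a)\,d\lambda(b)=\sum_{j\ge0}\frac{e^{-\theta}\theta^j}{j!}|T_j(\lambda)|^2=:H(\theta).$$
The integral $\int_{1/2}^\infty\theta^{j-5/2}e^{-\theta}d\theta/j!$ is finite for $j\le1$ and at most $\Gamma(j-\frac32)/j!$ for $j\ge2$. It is therefore at most $C(1+j)^{-5/2}$. By (2),
$$\int_{1/2}^\infty\theta^{-5/2}H(\theta)\,d\theta\le C\|F_\lambda\|^2 .$$
Restricting to $\theta\in[1/(2s^2),2/s^2]$ yields a point of this interval where $H\le Cs^{-3}\|F_\lambda\|^2$. This is the first claim.

For (3), let $v$ be the operator of multiplication by the sign of $\lambda*\gamma_{s'}$. Convolution with a Gaussian contracts $L^1$, and $\|v\|_{\rm op}\le1$. Thus
$$\|\lambda*\gamma_s\|_{L^1}\le\|\lambda*\gamma_{s'}\|_{L^1}=\operatorname{tr}\big(vX_{s'}(\lambda)\big)\le\|X_{s'}(\lambda)\|_{\rm tr}\le p^{1/2}\|X_{s'}(\lambda)\|_{\rm HS}.\qquad∎$$

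### A.3 PROOF OF LEMMA 5.3

Put $M=\omega(S)$. The measure $\omega^+\le\nu^+$ has mass $M$ and obeys the same bound on balls. The even part of $F$ is $F_\mu$, with $\mu$ even and supported on at most $2m$ points. Set $\lambda=\nu^+-\mu$, so that $\|F_\lambda\|\le\|F-F_\nu\|$. Take $s=r/(10\sqrt\Lambda)$, choose $s'$ by Lemma 5.2, and write $X=X_{s'}$.

The operator $X(\omega^+)$ has the same norm as the operator on $L^2(\omega^+)$ with kernel $\langle\psi_a,\psi_b\rangle$. Schur's test gives
$$\|X(\omega^+)\|_{\rm op}\le\sup_a\int e^{-12\Lambda|a-b|^2/r^2}d\omega^+(b).$$
We claim that this is at most $M/(8m)$. If $\Lambda=\ln4m$, the integral is at most $M/(16m)+M(4m)^{-12}$. If $\Lambda=n$, cover the ball of radius $2^ir$ about $a$ by $5^{in}$ balls of radius $r$. The integral is then at most
$$\frac M{16m}\Big(1+\sum_{i\ge1}5^{in}e^{-12\cdot4^{i-1}n}\Big).$$
The claim holds in both cases.

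Let $P$ be the orthogonal projection onto the span of the $\psi_a$ with $a\in\operatorname{supp}\mu$. Its rank is at most $2m$, and $(I-P)X(\mu)=0$. Since $X(\nu^+)\succeq X(\omega^+)$,
$$\operatorname{tr}\big((I-P)X(\lambda)\big)\ge\operatorname{tr}\big((I-P)X(\omega^+)\big)\ge M-2m\cdot\frac M{8m}=\frac{3M}4 .$$
The left side is at most $|\lambda(S)|+\sqrt{2m}\,\|X(\lambda)\|_{\rm HS}$. By the term $j=0$ of (2) and by Lemma 5.2, this is at most $C\Phi(m,r)\|F_\lambda\|$. ∎

### A.4 PROOF OF THEOREMS 4.2 AND 4.4

Both upper bounds follow from Lemma 5.1 and $\mathcal C_\delta(\nu_a)\le K_\delta(a)$.

**Lower bound in Theorem 4.2.** Define $r$ by $r^3=C_1\Lambda^{3/2}m\delta^2$, so that $\Phi(m,r)\delta=C_1^{-1/2}$. If $r\ge1/2$, then $N(a,4r)=1$. Otherwise, for a large absolute $C_1$, the conclusion of Lemma 5.3 fails for $\omega=\nu=\nu_a$. So some ball of radius $r$ has mass above $1/(16m)$, and (1) gives $N(a,4r)\le16m$. In either case,
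$$K_\delta(a)\le16m+64C_1\Lambda^{3/2}m .$$

**Lower bound in Theorem 4.4.** Let $J=\lceil\log_2(1/\delta)\rceil$ and $r_j=2^{-j}$. Start with one arbitrary point in $B$. For each $j=1,\dots,J$, reset $\omega=\nu$ and run the following procedure. While $\omega(S)>\delta$ and some ball of radius $r_j$ carries more than $\omega(S)/(16m)$, set $\omega$ to zero on that ball and add one of its points on $S$ to $B$.

Each run has at most $16m\ln(1/\delta)+1$ rounds, so $|B|\le CmJ^2$. When a run stops, either $\omega(S)\le\delta$ or Lemma 5.3 applies. In both cases,
$$\nu\{a:\operatorname{dist}(a,B)>2r_j\}\le\omega(S)\le C\Phi(m,r_j)\delta .$$
Summing over dyadic ranges of the distance gives
$$\int\operatorname{dist}(a,B)^{3/2}d\nu\le(2r_J)^{3/2}+C\sum_{j=1}^J(4r_j)^{3/2}\Phi(m,r_j)\delta\le CJm^{1/2}\Lambda^{3/4}\delta .$$
Hence $\mathcal C_\delta(\nu)\le CJ^2\Lambda^{3/2}m$. ∎

### A.5 PROOF OF LEMMA 5.4

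Let $A$ be the support of $\lambda$, which we may assume nonempty.

**Separating translates.** By (1), for each $a\in A$, every ball of radius $r$ has $\nu_a$-mass below $1/(16m)$. Thus
$$\Pr[\operatorname{dist}(a,gA)\le r]=\Pr[\operatorname{dist}(g^{-1}a,A)\le r]\le1/8 .$$
Among $4m$ independent group elements, at least half have this property with probability at most $2^{4m}8^{-2m}=4^{-m}$. Since $2m\cdot4^{-m}<1$, we can fix $g_1,\dots,g_{4m}$ such that
$$\text{each } a\in A \text{ has } \operatorname{dist}(a,g_\ell A)>r \text{ for at least half of the indices } \ell. \tag{4}$$

Let $E$ consist of the unit vectors $(a-a')/|a-a'|$ with $a\in A$, $a'\in\bigcup_\ell g_\ell A$ and $a\ne a'$. Define the seminorm $|y|_E=\max_{e\in E}|\langle e,y\rangle|$. It agrees with the Euclidean norm on these differences. As $E$ has at most $16m^3$ elements, a standard Gaussian vector $Z$ satisfies
$$\mathbb E|Z|_E\le\min\{\sqrt n,\sqrt{2\ln(32m^3)}\}\le3\sqrt\Lambda .$$
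Gaussian concentration then gives, for all integers $i\ge0$,
$$\Pr\big[|Z|_E\ge10\sqrt\Lambda\,(3/2)^i\big]\le e^{-24(9/4)^i}\le8^{-i-2}. \tag{5}$$

**Selecting a scale.** Put $s_0=r/(80\sqrt\Lambda)$ and $L_j=\|\lambda*\gamma_{2^{-j}s_0}\|_{L^1}$. These numbers are bounded by the total variation of $\lambda$, so some $k\ge0$ maximizes $4^{-k}L_k$. Write $s=2^{-k}s_0$ and $L=L_k$. Then
$$|\lambda(S)|\le L_0\le4^{-k}L,\qquad L_{k+i}\le4^iL\quad(i\ge0). \tag{6}$$

**Localization.** Fix any $g\in G$, and put $d_g(y)=\min_{a'\in gA}|y-a'|_E$. We claim that
$$\int_{\{d_g\ge r/2\}}|(g\lambda)*\gamma_s|\le L/8. \tag{7}$$
Let $f_i=(g\lambda)*\gamma_{2^{-i}s}$, let $t_i=\frac r2(\frac34)^i$, and let $\tau_i=\int_{\{d_g\ge t_i\}}|f_i|$. Since $g$ is orthogonal, $\|f_i\|_{L^1}=L_{k+i}$.

The function $f_i$ is the convolution of $f_{i+1}$ with a Gaussian of standard deviation at most $2^{-i}s_0$. To pass from $\{d_g<t_{i+1}\}$ to $\{d_g\ge t_i\}$, a displacement must have seminorm at least $\frac r8(\frac34)^i$. So (5) and (6) give
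$$\tau_i\le\tau_{i+1}+8^{-i-2}\,4^{i+1}L .$$
Also, $\tau_i$ is at most the total variation of $\lambda$ times $\Pr[2^{-i}s|Z|_E\ge t_i]$, which tends to zero. Summing over $i$ proves (7).

**Comparison.** Let $\Omega=\{d_{\rm id}<r/2\}$ and $\Omega_\ell=\{d_{g_\ell}<r/2\}$. By (4), each point of $\Omega$ lies outside at least half of the sets $\Omega_\ell$. By (7), $\int_\Omega|\lambda*\gamma_s|\ge7L/8$. Hence some $\ell$ satisfies $\int_{\Omega\setminus\Omega_\ell}|\lambda*\gamma_s|\ge7L/16$. Applying (7) to $g_\ell$ gives
$$\|(\lambda-g_\ell\lambda)*\gamma_s\|_{L^1}\ge\frac{7L}{16}-\frac L8\ge\frac L4 .$$
The measure $\lambda-g_\ell\lambda$ is even and supported on at most $4m$ points. By (3) and (6),
$$|\lambda(S)|\le C\,4^{-k}m^{1/2}(2^{-k}s_0)^{-3/2}\|F_\lambda-F_{g_\ell\lambda}\|\le C\Phi(m,r)\|F_\lambda-F_{g_\ell\lambda}\|.\qquad∎$$

### A.6 PROOF OF LEMMA 5.5

The function $\varphi$ is even because $u$ is, so $\varphi\cdot\mu$ is even. On even measures, the functional $\mu\mapsto\int\varphi\cdot d\mu=\langle u,F_\mu\rangle$ is bounded by $\|u\|\|F_\mu\|$. By (2) and the Riesz theorem, it equals $\sum_i\langle U_i,T_i(\mu)\rangle$ for tensors $U_i$ that vanish for odd $i$ and satisfy
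$$\sum_i(1+i)^{5/2}|U_i|^2\le C\|u\|^2 .$$
Testing on measures supported on $\{a,-a\}$ shows that $\varphi(a)$ is the uniformly convergent sum of the contractions of $U_i$ with $a^{\otimes i}$. Therefore $T_j(\varphi\cdot\mu)$ is the sum over $i$ of the contractions of $U_i$ with $T_{i+j}(\mu)$. By Cauchy–Schwarz,
$$|T_j(\varphi\cdot\mu)|^2\le C\|u\|^2\sum_i(1+i)^{-5/2}|T_{i+j}(\mu)|^2 .$$
Multiply by $(1+j)^{-5/2}$ and sum over $j$. If $i+j=l$, then one of $i,j$ is at least $l/2$, so
$$\sum_{i+j=l}(1+i)^{-5/2}(1+j)^{-5/2}\le C(1+l)^{-5/2}.$$
Now (2) completes the proof. ∎

### A.7 PROOF OF THEOREM 4.5

**Part (1).** Define $r$ by $r^3=C_2\Lambda^{3/2}m\delta^2/\eta^2$, where $C_2$ is a large absolute constant. Let $Y=\{a\in S:N(a,4r)\le16m\}$. Every $a\in Y$ has
$$K_\delta(a)\le16m+64C_2\Lambda^{3/2}m/\eta^2 .$$
Let $\mathcal V$ be the closed span of the linear maps and the channels with direction in $Y$. It suffices to prove $\operatorname{dist}(F,\mathcal V)\le\eta$. If $r\ge1/2$, then $Y=S$ and $F\in\mathcal V$. So assume $r<1/2$.

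Let $u$ be the projection of $\mathcal QF$ onto $\mathcal V^\perp$. The space $\mathcal V$ is preserved by $G$ and by $x\mapsto-x$, and it contains the odd part of $\mathcal QF$. Hence $u$ is equivariant and even. The function $\varphi(a)=\mathbb E[u(x)\sigma_a(x)]$ vanishes on $Y$ and satisfies $\varphi(ga)=\pi_g\varphi(a)$.

Write the even part of $F$ as $F_\mu$, with $\mu$ even and supported on at most $2m$ points, and put $\lambda=\varphi\cdot\mu$. Then $\lambda$ is supported outside $Y$, and
$$\lambda(S)=\langle u,F\rangle=\langle u,\mathcal QF\rangle=\|u\|^2 .$$
For $g\in G$, put $\mu_g=\pi_g(g\mu)$. We have $F_{\mu_g}=g\cdot F_\mu$ and $\varphi\cdot\mu_g=g\lambda$. By Lemma 5.5,
$$\|F_\lambda-F_{g\lambda}\|\le C\|u\|\,\|F-g\cdot F\|\le2C\delta\|u\| .$$
Lemma 5.4 now gives $\|u\|\le C\Phi(m,r)\delta$. Since $\Phi(m,r)\ge1$,
$$\operatorname{dist}(F,\mathcal V)\le\delta+\|u\|\le C\Phi(m,r)\delta=CC_2^{-1/2}\eta\le\eta .$$

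**Part (2), lower bound.** Scale an optimal network to have $\|F\|=1$, and apply part (1) with $\eta=1/2$. If some direction satisfies the bound there, we are done. Otherwise $F$ is within $1/2$ of a linear function, so its odd part $\langle v,x\rangle$ has $|v|\ge\sqrt3/2$. As $|v-\mathbb E_g[gv]|\le\delta\le1/2$, the fixed vector $\mathbb E_g[gv]$ is nonzero. Then $K_\delta(G)=1$, and the bound holds again.

**Part (2), upper bound.** For any $a$, we have $\|\mathcal Q\sigma_a\|\ge\mathbb E[\mathcal Q\sigma_a]=(2\pi)^{-1/2}$. A TN $F$ within $\delta/4$ of $\mathcal Q\sigma_a$ therefore has $\|F\|\ge1/4$ and $\|F-\mathcal QF\|\le\delta/4\le\delta\|F\|$. Thus
$$M_\delta(G)\le W_{\delta/4}(\mathcal Q\sigma_a)\le3K_{\delta/4}(a)\le48K_\delta(a).\qquad∎$$

### A.8 PROOF FOR EXAMPLE 4.3

We use the main theorem of Dolbeault et al. (2023). Consider a separable reproducing kernel Hilbert space whose kernel has finite trace with respect to a measure $\nu$, with eigenvalues $\xi_1\ge\xi_2\ge\cdots$. For every $D\ge1$, some linear rule using at most $CD$ point values recovers every function of the unit ball with squared $L^2(\nu)$ error at most $D^{-1}\sum_{i>D}\xi_i$.

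Apply this to the kernel $\mathbb E[\sigma_a\sigma_b]$ and the uniform measure $\nu=\nu_a$, with $D=\binom{2n}n$. The terms $j\le n$ of $\sum_j\kappa_j\langle a,b\rangle^j$ form a kernel of rank at most $D$. The remaining terms form a positive semidefinite kernel, so
$$\sum_{i>D}\xi_i\le\sum_{j>n}\kappa_j\le C_3n^{-3/2}.$$
Integrating the recovery rule gives a quadrature rule with at most $CD$ nodes $a_i$, weights $\beta_i$, and worst-case error at most $\delta:=(C_3n^{-3/2}/D)^{1/2}$. This worst-case error equals $\|F_\nu-\sum_i\beta_i\sigma_{a_i}\|$, because both have the same expression in terms of the kernel. Hence $m\le CD$.

A ball of radius $r\le1$ centered on $S$ has uniform measure at most $r^{n-1}$. Separating the cases $r\le1/8$ and $r>1/8$ gives, for every $\delta$,
$$K_\delta(a)\ge\min\{8^{n-1},\,\delta^{-2}/512\}. \tag{8}$$
Since $D\le4^n$, we get $K_\delta(a)\ge cn^{3/2}D\ge cn^{3/2}m$ for large $n$. Finally, Theorem 4.2 gives $m\ge cD\ge c2^n$, so $\Lambda(m)\asymp n$. ∎

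### A.9 PROOF OF COROLLARY 4.6

**Part (1).** The upper bound comes from $r\to0$ and from $r=2$.

For the lower bound, fix $a$ and $r$, and put $N=N(a,r)$. If $rN>1/4$, then
$$N+r^3/\delta^2\ge N+(4N)^{-3}\delta^{-2}\ge c\delta^{-1/2}.$$
Otherwise, join points of $Ga$ at distance at most $2r$. The orbit points in each covering ball are mutually joined. So the graph has at most $N$ components, each of Euclidean diameter at most $4rN\le1$. The group permutes these components transitively. Their $\nu_a$-barycenters are therefore well defined and nonzero, and they form one orbit. Hence $q\le N$.

For planar rotation groups, $N(a,r)\le\min\{q,C/r\}$ when $r\le 1$. Taking $r\to0$ or $r=\delta^{1/2}$ matches the lower bound. For $O(n)$, use (8).

**Part (2).** An orbit of dimension $k$ is a compact smooth manifold, so $N(a,r)=O(r^{-k})$ for such an orbit.

Conversely, for any $a_0\in S$, choose $H_1,\dots,H_k$ in the Lie algebra of $G$ with $H_1a_0,\dots,H_ka_0$ linearly independent. The map $t\mapsto\exp(\sum_it_iH_i)a$ is bi-Lipschitz on a small cube, uniformly for $a$ near $a_0$. By compactness of $S$, there is $c_G>0$ with $N(a,r)\ge c_Gr^{-k}$ for all $a$ and $r$.

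Minimizing $r^{-k}+r^3/\delta^2$ gives $K_\delta(G)\asymp\delta^{-2k/(k+3)}$, with constants depending on $G$. Theorem 4.5(2) and $\Lambda\le n$ finish the proof. ∎
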